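# A Sharp Threshold for the Relative De-anonymizability of Graph Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ji, Li, Yang, Mittal, and Beyah gave sufficient conditions for de-anonymizing the θn highest-degree users of a graph. We determine the sharp first-order threshold for this problem, with and without seeds, whenever the smallest target degree tends to infinity. We assume independent edges, positive integer expected degrees, edge probabilities bounded away from 1, fixed sampling probabilities $s_a,s_u$, and seeds chosen before the graphs are drawn. The degree sequence and the seed set are otherwise arbitrary. The threshold is governed by the exponent $\gamma=s_as_u\rho$, where $\rho$ is an explicit percolation probability. A computationally unbounded attack makes no false match and misses a user of expected degree $d$ with probability $O(e^{-(\gamma-\eta)d})$, for any fixed $\eta>0$, outside one event of vanishing probability. A matching lower bound on the number of missed targets holds for every attack. The result covers sparse graphs in which a constant fraction of the users cannot be identified.**

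## I. Introduction

A structure-based De-Anonymization (DA) attack identifies the users of an anonymized graph by aligning it with a correlated auxiliary graph [2]. Well-connected users are more exposed than others. Ji et al. [1] formalized this as *Relative De-anonymizability* (RD): a graph is θ-relatively de-anonymizable if all of its θn highest-degree users can be identified. Their main results, Theorems 2 and 6 of [1], are seed-based and seed-free sufficient conditions for this property.

The available theory does not locate the threshold for RD, for three reasons. First, the conditions of [1] have no converse, and the seed-free condition forces the sampling probability towards 1 when the target degrees are widely spread. Second, the later sharp results on exact recovery concern *all* users and require every unseeded user to have at least logarithmic degree [4][5][7][15]. Third, the sharp results for sparse graphs allow $o(n)$ errors [10][11][12], so they do not decide whether *every* member of a target set is identified.

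**Contributions.** We work in the independent-edge model underlying the analysis in [1]. We assume positive integer expected degrees $d_i$ with sum $W$, edge probabilities $d_id_j/W$ bounded away from 1, fixed sampling probabilities $s_a,s_u\in(0,1]$, and a deterministic seed set $S$, possibly empty. Let $\rho$ be the largest solution in $[0,1]$ of

$$\rho=g(\rho),\qquad g(x)=\sum_{j\in S}\frac{d_j}{W}+\sum_{j\notin S}\frac{d_j}{W}\left(1-e^{-s_as_ud_jx}\right),\tag{1}$$

and put $\gamma=s_as_u\rho$.

1) We give an attack that, outside an event of vanishing probability, makes no false match and misses user $i$ with probability $O(e^{-(\gamma-\eta)d_i})$, for any fixed $\eta>0$ (Theorem 1). It uses no model parameter, but it is not polynomial-time.

2) We prove that every attack misses $\Omega(\sum_i e^{-(\gamma+\eta)d_i})$ targets whenever this sum over the unseeded targets diverges (Theorem 2).

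3) We deduce the sharp threshold (Theorem 3). Suppose the smallest degree of an unseeded target tends to infinity, and let $\gamma^*$ solve $\sum_i e^{-\gamma^*d_i}=1+\epsilon n$, summed over these targets. De-anonymizing all but $\epsilon n$ targets is possible if $\gamma$ exceeds $\gamma^*$ by a fixed margin, and impossible if it falls short by a fixed margin. The case $\epsilon=0$ is θ-RD.

4) We show that seeds carrying a vanishing share of the total degree do not change $\gamma$ asymptotically. For power laws with exponent in $(2,3]$ and a $\sqrt n$ cutoff, we find the critical θ including its constant.

Informally, $\rho$ is the probability that a neighbor of a target is connected, through edges present in both graphs, to a seed or to the giant component. Such a neighbor helps the adversary even if it cannot itself be identified. The other neighbors contribute nothing to the exponent.

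Section II reviews earlier work and Section III sets up the model. Sections IV and V prove the upper and lower bounds. Section VI derives the thresholds, Section VII evaluates them, and Section VIII concludes.

## II. Related Work

### A. Graph Data DA

Narayanan and Shmatikov [2] demonstrated large-scale DA by propagation from seeds. Seeded attacks on power-law graphs were analyzed in [14][16][17]. In particular, Yu, Xu, and Lin [14] efficiently match a constant fraction of the users, without error, from polylogarithmically many seeds.

### B. De-anonymizability Quantification

*1) Seed-based Quantification:* Mossel and Xu [13] reach the exact recovery threshold of Erdős–Rényi (ER) graphs efficiently with seeds. Fraiman and Nisenzon [15] give the threshold for block models of logarithmic degree when almost all users are seeds. These thresholds correspond to $\rho\to1$.

*2) Seed-free Quantification:* Following [3], the exact recovery threshold for ER graphs was established in [4][5]. Rácz and Sridhar [7] extended the $k$-core estimator of [6] to inhomogeneous graphs, and Ameen and Hajek [8] study exact recovery for several such graphs. Partial recovery in sparse ER graphs is treated in [9][10][11]. Vassaux [12] treats sparse inhomogeneous graphs up to $o(n)$ errors. For Chung–Lu graphs, he shows that partial recovery begins when the intersection graph acquires a giant component. The works closest to ours are [1][7][12].

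Our proofs use several ideas from this literature. Certifying matches through a common subgraph comes from [6][10][11], and counting along the orbits of a false mapping from [4][5][10][12]. Disjoint paths to seeds appear in [13], and the restriction to low-degree intermediate users in [14]. Our lower bound develops the automorphism arguments of [4][9]. The branching-process coupling and the sprinkling argument are standard [19][20].

## III. System Model, Definitions, and Preliminaries

### A. Data Model

Let $V=\{1,\dots,n\}$, let $1\le d_1\le\dots\le d_n$ be integers, and let $W=\sum_id_i\ge n$. The underlying graph $G$ contains each pair $\{i,j\}$ independently with probability $p_{i,j}=d_id_j/W$. This is the Chung–Lu model [18], the form in which [1] uses the configuration model. As usual, we call $d_i$ the expected degree of $i$.

The anonymized graph $G^a$ and the auxiliary graph $G^u$ independently keep each edge of $G$ with probabilities $s_a$ and $s_u$. Put $q=s_as_u$. The *intersection graph* $I=G^a\cap G^u$ has edge probabilities $qp_{i,j}$.

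**Standing assumptions.** The numbers $s_a,s_u\in(0,1]$ are fixed, and $d_n^2\le(1-c)W$ for a fixed $c>0$. The degree sequence, the seed set $S$, and the target set are deterministic and may depend on $n$.

Some bound on $d_n$ is needed: if every $p_{i,j}$ equals 1, then $G^a$ and $G^u$ are independent.

The *volume* of $U\subseteq V$ is $\nu(U)=\sum_{i\in U}d_i/W$. We define $g$ and $\rho$ by (1), and $\gamma=q\rho$. We write

$$\ell=\ln n,\qquad R=\lfloor\sqrt\ell\rfloor,\qquad \Phi_T(x)=\sum_{i\in T\setminus S}e^{-xd_i}.$$

An event holds *a.a.s.* if its probability tends to 1. All estimates are for large $n$. We often use $\ell^{O(R)}=n^{o(1)}$ and

$$\sum_jp_{i,j}^2\le d_i^2/\sqrt W.\tag{2}$$

### B. Relative De-anonymizability

The adversary observes $S$, $G^u$, and $\pi(G^a)$, where $\pi$ is an independent uniform permutation of $V$ fixing every seed. An *attack* assigns to each user $i$ a guess $\sigma(i)$ for $\pi(i)$, or abstains. It *misses* $i$ unless $\sigma(i)=\pi(i)$.

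**Definition III.1** (after [1]). *Let $V_\theta=\{(1-\theta)n+1,\dots,n\}$. The data has* $(\theta,\epsilon)$-RD *if some attack a.a.s. misses at most $\epsilon n$ users of $V_\theta$. The case $\epsilon=0$ is* θ-RD.

### C. Preliminaries

We first show that the fixed point $\rho$ is stable, uniformly over degree sequences and seed sets.

**Lemma 1.** *For $\eta\in(0,1)$ there is $\kappa=\kappa(\eta,q)\in(0,1)$ such that $g(x)\ge x+\kappa$ for $\eta\le x\le\rho-\eta$, and $g(x)\le x-\kappa$ for $\rho+\eta\le x\le1$.*

*Proof:* The function $g(x)/x$ is a convex combination of the strictly decreasing functions $h_t(x)=(1-e^{-tx})/x$ with $t\in[q,\infty]$, where $h_\infty(x)=1/x$. By compactness, there is $b>0$ such that $h_t(x)\ge(1+b)h_t(y)$ for all such $t$, whenever $x\ge\eta/2$ and $x+\eta/2\le y\le1$.

In the first range, comparison with $\rho$ gives $g(x)\ge(1+b)x$. In the second, compare with $x'=\rho+\eta/2$, where $g(x')\le x'$ by maximality of $\rho$. This gives $g(x)\le x/(1+b)$. Take $\kappa=\eta b/(1+b)$. □

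Next, let $D,Y\subseteq V$ be disjoint deterministic sets with $d_j\le\ell^8$ on $D$. Let $0<t\le1$ and $1\le r\le R$, and let $J$ have independent edges with probabilities $tp_{i,j}$. Call $j\in D$ *$r$-active* if, in $J[D]$, some user is at distance exactly $r$ from $j$, or some user at distance less than $r$ from $j$ has a $J$-neighbor in $Y$. Put

$$\psi(x)=\nu(Y)+\sum_{j\in D}\frac{d_j}{W}(1-e^{-td_jx}),\qquad x_0=\nu(D\cup Y),\qquad x_{k+1}=\psi(x_k).$$

**Lemma 2.** *The total volume of $Y$ and the $r$-active users is $x_r+o(1)$ in probability.*

*Proof:* Mark $j\in D$ if it has a neighbor in $Y$. The marks are independent of each other and of $J[D]$. By (2), $j$ is marked with probability $1-e^{-td_j\nu(Y)}+O(\ell^{16}/\sqrt n)$.

Consider the branching process in which a type-$j$ individual has Poisson$(td_jd_k/W)$ children of each type $k\in D$ and is marked with probability $1-e^{-td_j\nu(Y)}$. Couple the exploration of $J[D]$ to depth $r$, from one or two distinct roots, with independent copies of this process.

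The expected number of individuals is at most $4\ell^{8R}$, so a.a.s. there are at most $n^{1/10}$. Up to that size, the coupling fails only if a type repeats, a Bernoulli variable differs from its Poisson partner, or a mark differs. This has probability $O(n^{1/5}\ell^{16}/\sqrt n)=o(1)$, uniformly in the roots.

In the process, every individual is 0-active, and an individual is $(k+1)$-active exactly when it is marked or has a $k$-active child. By induction, this has probability $1-e^{-td_jx_k}$ for type $j$. Hence the volume in question has mean $x_r+o(1)$. Its variance is $o(1)$, by the two-root coupling and $\max_jd_j/W=o(1)$. □

## IV. Achievable De-anonymization

### A. The Attack

A *frame* is a graph of minimum degree at least 2 that has no connected set of $R$ vertices all of degree 2. Its *branch vertices* are those of degree at least 3.

A vertex is *light* in an observed graph if its degree there is at most $\ell^{11}$. The attack draws $L$ uniformly from $[\ell^7,2\ell^7]$ and lets $Q$ be the set of users of degree at least $L$ in $G^u$. It matches the seeds and then performs four steps.

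**Step 1.** If $Q$ carries at least a $1/\ell$ fraction of the total degree of $G^u$, match $Q$ by an injection into the anonymized graph that maps as many edges of $G^u[Q]$ as possible onto edges.

**Step 2.** Consider every frame contained in $G^u$ on light vertices, and every embedding of it as a subgraph of the anonymized graph on light vertices. Match each branch vertex with its image.

The users matched so far, including the seeds, are the *anchors*.

**Step 3.** Match a light user $i$ with a light anonymized vertex $i'$ if there are seven anchors with the following property. They are reached from $i$ in $G^u$ by seven paths sharing only $i$, and their images are reached from $i'$ in the anonymized graph by seven paths sharing only $i'$. All these paths must have length between 1 and $R+1$ and light internal vertices.

**Step 4.** Match $i$ with $i'$ if at least $\ell^8$ anchors outside $Q$ are adjacent to $i$ and have images adjacent to $i'$.

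Conflicting matches are discarded. The attack does not use vertex names, so in this section we take $\pi$ to be the identity.

By Bernstein's inequality, a.a.s. all $i\in V$ and $z\in\{a,u\}$ satisfy

$$|\deg_{G^z}(i)-s_zd_i|\le10\sqrt{d_i\ell}+10\ell,\qquad\deg_G(i)\le2d_i+20\ell,\tag{3}$$

and the total degree of $G^u$ is $(1+o(1))s_uW$. Then a vertex that is light in either graph has $d_i\le\ell^{12}$, and a user with $d_i\le\ell^{10}$ is light in both.

Define $Q_-=\{i:s_ud_i\ge L+\ell^5\}$ and $Q_+=\{i:s_ud_i\ge L-\ell^5\}$. By (3), $Q_-\subseteq Q\subseteq Q_+$. Averaging over $L$ gives $\mathbb E\,\nu(Q_+\setminus Q_-)\le2\ell^{-2}$, so a.a.s.

$$\nu(Q_+\setminus Q_-)\le\ell^{-3/2}.\tag{4}$$

We fix $L$ satisfying (4). All later estimates are uniform in this choice. Put $\varphi=\nu(Q_-)$. A.a.s., Step 1 is executed if $\varphi\ge2/\ell$ and skipped if $\varphi<1/(2\ell)$.

### B. Absence of False Matches

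**Lemma 3.** *If $\varphi\ge1/(2\ell)$, then a.a.s. the identity is the unique maximizer in Step 1.*

*Proof:* Let $A_e$ and $B_e$ indicate that the pair $e$ lies in $G^a$ and $G^u$, respectively. Fix a nonempty $U\subseteq Q_+$ and an injection $\sigma:U\cup Q_-\to V$ that moves exactly the users of $U$. Let $\mathcal E$ be the set of pairs $e=\{x,y\}$ with $x\in U$, $y\in Q_-$, and $\sigma e\ne e$. Put

$$X=\sum_{e\in\mathcal E}B_e(A_e-A_{\sigma e}),\qquad\mu=\sum_{e\in\mathcal E}p_e.$$

For each $x$, only $y=x$ and $y=\sigma x$ can be excluded. Therefore

$$\mu\ge\frac12\sum_{x\in U}(d_x\varphi-2)\ge\frac\varphi3\sum_{x\in U}d_x\ge|U|\ell^5.$$

Also $\mathbb EX=\sum_{e\in\mathcal E}qp_e(1-p_{\sigma e})\ge cq\mu$.

Each summand of $X$ shares a pair with at most two others, so the summands split into three classes of independent variables. Each is bounded by 1 in absolute value and has second moment at most $p_e$. Bernstein's inequality gives $\Pr(X\le cq\mu/2)\le3e^{-\Omega(\mu)}$. There are at most $n^{2k}$ choices of $(U,\sigma)$ with $|U|=k$. Hence a.a.s. $X>cq\mu/2$ for all choices.

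By (4) and Chernoff's bound, a.a.s. every $x\in Q_+$ has at most $2d_x\ell^{-3/2}$ neighbors in $Q_+\setminus Q_-$. So the identity beats any injection of $Q$ with moved set $U\neq\emptyset$ by at least $\sum_{x\in U}d_x(cq\varphi/6-2\ell^{-3/2})>0$. □

**Lemma 4.** *Let $V_0=\{i:d_i\le\ell^{12}\}$. A.a.s., every embedding $\sigma$ of a frame $H\subseteq G[V_0]$ into $G[V_0]$ fixes all branch vertices of $H$.*

*Proof:* Edge probabilities in $V_0$ are at most $\lambda/n$, where $\lambda=\ell^{24}$. Suppose that a branch vertex is moved. Let $U$ be its component in the subgraph of $H$ induced by the moved vertices, and let $F$ be the set of edges of $H$ meeting $U$. Endpoints of $F$ outside $U$ are fixed by $\sigma$, and so are not in $\sigma(U)$.

Call an edge of $F$ *inner* if both ends are in $U$, and *outer* otherwise. Put $v=|U|$ and $f=|F|$, let $f_2$ count the outer edges, and let $X=\sum_{x\in U}(\deg_Hx-2)$. Then

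$$f-v=X/2+f_2/2.\tag{5}$$

Each component formed by the degree-2 vertices of $H$ meets at most $R$ edges. If it intersects $U$, it is adjacent to a branch vertex of $U$, since $U$ is connected. Thus $f$ is at most $R$ times the sum of the branch degrees in $U$, which gives

$$f\le3RX.\tag{6}$$

*Chains.* Following $\sigma$ partitions $U$ into *open chains*, whose last element is mapped outside $U$, and *closed chains*, which are cycles of length at least 2. Let their numbers be $a$ and $b$.

In the same way $\sigma$ partitions $F$ into open and closed chains, each entirely inner or entirely outer. A closed inner chain is *special* if it consists of the antipodal pairs of a closed vertex chain of even length. The length of any other closed inner chain is a multiple of the lengths of the vertex chains containing its endpoints. Let $a_1,b_1$ count the open and the nonspecial closed inner chains. Let $a_2,b_2$ count the open and closed outer chains. We claim that

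$$a-a_1\le a_2/2,\qquad a_2/2+b_2\le f_2/2,\qquad b_1-b\le X/4.\tag{7}$$

For the first inequality, note that the last vertex of an open chain is mapped outside the vertex set of $F$. Each of its edges, of which there are at least two, therefore ends an open edge chain. Hence $2a\le2a_1+a_2$. The second inequality holds because closed outer chains have length at least 2.

For the third, put $t_x=1/k$ if $x$ lies on a closed chain of length $k$, and $t_x=0$ otherwise. Then $b=\sum_xt_x$. Every edge $\{x,y\}$ of a nonspecial closed inner chain of length $k'$ has $1/k'\le(t_x+t_y)/2$, so $b_1\le\frac12\sum_xt_x\deg_Hx$. Since $t_x\le1/2$ and $\deg_Hx\ge2$, the inequality follows.

*Counting.* Fix all these parameters. We count the triples $(U,\sigma|_U,F)$, using $v^k/k!\le e^v$.

List the vertex chains in any of their $(a+b)!$ orders, recording their lengths, their types, and the final image of each open chain. The number of choices of $(U,\sigma|_U)$ is then at most

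$$4^vn^{v+a}/(a+b)!\le(4e)^vn^{v+a}v^{-a-b}.$$

Given $\sigma|_U$, the set $F$ is determined by its special chains, one edge from each other chain (the first edge, if the chain is open), and the lengths of those chains. The number of choices is at most

$$2^v2^f\,\frac{(v^2)^{a_1+b_1}}{(a_1+b_1)!}\,\frac{(vn)^{a_2+b_2}}{(a_2+b_2)!}\le2^{v+f}e^{2v}v^{a_1+b_1}n^{a_2+b_2}.$$

The set $F\cup\sigma F$ has $f+a_1+a_2\le2f$ edges, and all must lie in $G$. Since $v\le f$, the expected number of such triples is, for an absolute constant $C$, at most

$$(C\lambda^2)^f\,n^{v-f+b_2}\,(n/v)^{a-a_1}\,v^{b_1-b}\le(C\lambda^2)^fn^{-X/4}\le\left(C\lambda^2n^{-1/(12R)}\right)^f.$$

Here we used $1\le v\le n$ and (5)–(7). For each $f$ there are at most $(f+1)^8$ choices of the parameters. Since $\lambda^2n^{-1/(12R)}\to0$, the sum over $f\ge1$ tends to 0. □

**Lemma 5.** *A.a.s. the attack makes no false match.*

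*Proof:* By Lemmas 3 and 4, a.a.s. all anchors are correctly matched.

Suppose Step 3 matches $i$ with $i'\ne i$, using anchors $y_k$, paths $P_k$ from $i$, and paths $P_k'$ from $i'$. At most one $P_k$ contains $i'$, and at most one $P_k'$ contains $i$. Keep five other indices. For each of them, follow $P_k$ until it first meets $P_k'$, and then follow $P'_k$ back to $i'$. Let $H\subseteq G$ be the union of these five paths.

In $H$, the vertices $i$ and $i'$ have degree 5 and all others have degree at least 2. Thus $|E(H)|-|V(H)|\ge3$. Each of the five anchors $y_k$ lies on at most one of these paths, so it has degree 2 if it is present. Put $\Delta_x=\sqrt W$ for these anchors and $\Delta_x=\ell^{12}$ for all other vertices $x$ of $H$. Then $d_x\le\Delta_x$.

For a given shape of $H$, the expected number of such copies in $G$ is at most

$$W^{-|E(H)|}\prod_x\sum_{j:\,d_j\le\Delta_x}d_j^{\deg_Hx}\le W^{|V(H)|-|E(H)|}\prod_x\Delta_x^{\deg_Hx-1}\le W^{-1/2}\ell^{O(R)}.$$

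There are $e^{O(R\ln R)}=n^{o(1)}$ shapes. Hence a.a.s. Step 3 makes no false match.

For Step 4, the number of common $G$-neighbors of $i\ne i'$ outside $Q_-$ is a sum of independent indicators. Its mean is at most $(d_id_{i'}/W)\max_{j\notin Q_-}d_j=O(\ell^7)$. By Chernoff's bound, a.a.s. it is below $\ell^8$ for all pairs. □

### C. De-anonymizing a Given User

**Theorem 1.** *Under the standing assumptions, for every $\eta>0$ there are a constant $C$ and an a.a.s. event $\mathcal G$ with the following properties. On $\mathcal G$ the attack makes no false match, and every $i\notin S$ satisfies*

$$\Pr(\mathcal G\text{ holds and }i\text{ is missed})\le Ce^{-(\gamma-\eta)d_i}.$$

*Proof:* We prove the bound with $4\eta$ in place of $\eta$, for $\eta\in(0,1)$. If $\rho<2\eta$, it follows from Lemma 5 with $C=1$. So let $\rho\ge2\eta$, and put $\xi=\kappa/6$, with $\kappa$ from Lemma 1.

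Partition $V$ into at most $2/\xi+1$ blocks of volume at most $\xi$. This is possible because $d_n/W\to0$. As the number of blocks is bounded, it suffices to treat the users of one block $Z$.

*Exploration outside $Z$.* Put $D=V\setminus(Z\cup S\cup Q_+)$. If $\varphi\ge2/\ell$, put $Y=(S\cup Q_-)\setminus Z$. If $\varphi<2/\ell$, put $Y=S\setminus(Z\cup Q_+)$ when this set has volume at least $\xi$, and $Y=\emptyset$ otherwise. In every case $\nu(D\cup Y)\ge1-3\xi$, and a.a.s. all users of $Y$ are anchors and all users of $D$ are light.

By a pairwise coupling, we may assume that $I[V\setminus Z]$ contains independent graphs $J_1,J_2,J_3$ with edge probabilities $(1-2\xi)qp_{i,j}$, $\xi qp_{i,j}$, and $\xi qp_{i,j}$. They are independent of the edges meeting $Z$. Let $J$ be their union.

Apply Lemma 2 to $J_1$ with $r=R$, and put $x=\rho-\eta$. By concavity, $1-e^{-(1-2\xi)y}\ge(1-2\xi)(1-e^{-y})$ for $y\ge0$. Hence $\psi(x)\ge g(x)-5\xi\ge x$. Since $\psi$ is increasing and $x_0\ge\psi(x)$, we get $x_R\ge x$. So $Y$ and the $R$-active users a.a.s. have total volume at least $\rho-\eta-o(1)$.

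Let $K$ be the union of the components of $J_1[D]$ with more than $R$ users. Every $R$-active user outside $K$ has a path of length at most $R$ through $D$ to $Y$. If $\nu(K)<\eta/2$, put $Y'=\emptyset$. A.a.s. this case occurs only when $Y\ne\emptyset$.

*Anchors in large components.* Suppose $\nu(K)\ge\eta/2$. A spanning forest of $J_1[K]$ has at least $(1-1/R)|K|$ edges. Given $J_1$, the expected number of $J_2$-edges in $K$ outside this forest is at least $\xi q(\eta^2W/8-2\ell^{16})$. Put $\delta=\xi q\eta^2/20$. By Chernoff's bound, a.a.s. there are at least $2\delta W$ such edges. Hence some subgraph $H$ of $(J_1\cup J_2)[K]$ satisfies

$$|E(H)|-(1+1/R)|V(H)|\ge\delta W.$$

Choose $H$ maximizing the left side, with as few vertices as possible. Deleting a vertex of degree at most 1 would not decrease the left side. Neither would deleting a connected set of $R$ vertices of degree 2, which meets at most $R+1$ edges. So $H$ is a frame. Let $Y'$ be its set of branch vertices. Since $H\subseteq I[D]$, Step 2 makes them anchors.

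The degrees in $H$ of the users of $Y'$ sum to at least $2\delta W$. The Cauchy–Schwarz inequality gives

$$(2\delta W)^2\le\nu(Y')\,W\sum_y\frac{\deg_{J_1\cup J_2}(y)^2}{d_y}.$$

The last sum, over all $y\notin Z$, has mean at most $2W$. By Markov's inequality, a.a.s. $\nu(Y')\ge R^{-1/2}$.

Each $j\in K$ lies in a connected set of $R$ users of $J_1[D]$. If this set avoids $Y'$, it has a $J_3$-edge to $Y'$ with conditional probability at least $1-e^{-\xi q\sqrt R}$. So a.a.s. all of $K$, except for volume $o(1)$, is within distance $R$ of $Y'$ in $J[D]$.

*Paths to anchors.* In both cases, a.a.s. there is a set $\Gamma$ with $\nu(\Gamma)\ge\rho-2\eta$ such that every $j\in\Gamma$ has a $J$-path $P_j$ to $Y\cup Y'$. The path has length at most $R$, possibly 0, and all its vertices except possibly the last lie in $D$.

By (3), a.a.s. the degrees of $J$ are at most $\ell^8$ on $D$ and at most $3\sqrt W$ everywhere. Hence, for every vertex $z$,

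$$\nu(\{j\in\Gamma:z\in P_j\})\le W^{-1/2}\ell^{O(R)}.\tag{8}$$

Choose $\Gamma$, $Y'$, and the paths as functions of $J_1,J_2,J_3$. Condition on these three graphs alone, assuming the volume bounds above and (8).

*Users with $d_i\le\ell^{10}$.* Let $i\in Z$. If $i$ has seven $I$-neighbors in $\Gamma$ with pairwise disjoint paths, then Step 3 matches it on the a.a.s. events above. Otherwise, take a maximal family of $k\le6$ such neighbors. Then $i$ has no $I$-neighbor $j\in\Gamma$ whose path avoids these $k$ paths. By (8), the users $j$ whose paths avoid them have volume at least $\rho-3\eta$. A union bound over the family shows that this has probability at most

$$\sum_{k=0}^6d_i^k\,e^{-q(\rho-3\eta)d_i}\le Ce^{-(\gamma-4\eta)d_i}.$$

*Users with $d_i>\ell^{10}$.* If $\varphi\ge2/\ell$, Step 1 matches them. Otherwise $Y\cup Y'$ avoids $Q_+$ and has volume at least $\min(\xi,R^{-1/2})\ge1/\ell$. Each such $i\in Z$ then has at least $q\ell^9$ expected $I$-neighbors in $Y\cup Y'$. By Chernoff's bound, a.a.s. Step 4 matches all of them.

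Let $\mathcal G$ be the intersection, over all blocks, of the a.a.s. events used here and in Lemma 5. □

## V. Limits of De-anonymization

We now show that $\gamma$ cannot be improved. A target escapes when all its neighbors in $I$ lead into small components. Its own component then has only polynomially many possible shapes as a function of its degree, so many such targets are interchangeable.

Call a component *$M$-small* if it has at most $M$ users, contains no seed, and has $d_j\le M$ for all its users.

**Lemma 6.** *For $\eta\in(0,1)$ there is $M=M(\eta,q)$ such that, with probability at least $\eta$, the $M$-small components of $I$ have total volume at least $1-\rho-4\eta$.*

*Proof:* Take $\kappa$ from Lemma 1 and $M_1\ge1$ with $e^{-qM_1\eta}\le\kappa/2$. Apply Lemma 2 to $I$ with $Y=S\cup\{j:d_j>M_1\}$, $D=V\setminus Y$, and $r=\lceil2/\kappa\rceil$. For $\rho+\eta\le x\le1$,

$$\psi(x)\le g(x)+e^{-qM_1x}\le x-\kappa/2.$$

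The sequence $x_k$ starts at 1 and is nonincreasing, so $x_r\le\rho+\eta$.

If $j\in D$ is not $r$-active, its component in $I$ is its ball of radius $r-1$ in $I[D]$. This ball has expected size at most $rM_1^r$, so its size exceeds $M=\lceil rM_1^r/\eta\rceil$ with probability at most $\eta$. The expected volume of the $M$-small components is therefore at least $1-\rho-3\eta$. The claim follows because volumes are at most 1. □

**Theorem 2.** *Under the standing assumptions, for every $\eta>0$ there is $c_0>0$ with the following property. If $T\subseteq V$ satisfies $\Phi_T(\gamma+\eta)\to\infty$, then every attack a.a.s. misses at least $c_0\Phi_T(\gamma+\eta)$ users of $T$. This holds even if the attack knows all parameters and is told the expected degree of every vertex in both observed graphs.*

*Proof:* We prove the statement with $7\eta$ in place of $\eta$. By monotonicity of $\Phi_T$, we may assume $\eta<1$. Let $N_d$ count the users of $T\setminus S$ with expected degree $d$, and choose $d$ maximizing $\Psi=N_de^{-(\gamma+6\eta)d}$. Since the degrees are integers,

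$$\Phi_T(\gamma+7\eta)\le\Psi\sum_{k\ge1}e^{-\eta k}\le\Psi/\eta.$$

Thus $\Psi\to\infty$, and in particular $d=O(\ell)$.

*Hidden users.* Take $M$ from Lemma 6. Call $i\in T\setminus S$ *hidden* if $d_i=d$, its degree in $I$ is at most $2d$, and every component of $I-i$ adjacent to $i$ is $M$-small and has no user of expected degree $d$. Let $N$ count the hidden users.

If $d\le M$, a candidate $i$ is isolated in $I$, and hence hidden, with probability at least $e^{-2M}$.

Now let $d>M$. Deleting $i$ can only split components. So with probability at least $\eta$, the $M$-small components of $I-i$ have volume at least $1-\rho-4\eta-o(1)$. Condition on such an $I-i$. Since $p_{i,j}\le d/\sqrt W=o(1)$, the probability that $i$ has no $I$-neighbor outside these components is at least $e^{-(\gamma+5\eta)d}$. Independently, by Markov's inequality, it has at most $2d$ neighbors inside them with probability at least $1/2$.

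In both cases, for a constant $c_1>0$,

$$\mathbb EN\ge c_1\Psi e^{\eta d}.\tag{9}$$

Distinct hidden users lie in distinct components of $I$, and the expected degrees in each such component sum to $O(\ell)$. Consider two prescribed disjoint components $C,C'$ of this kind. The probability that both occur is the product of their probabilities divided by

$$\prod_{x\in C,\,y\in C'}(1-qp_{x,y})=1-O(\ell^2/W).$$

Therefore $\mathbb E[N(N-1)]\le(1+o(1))(\mathbb EN)^2$, and a.a.s. $N\ge\mathbb EN/2$.

*Types.* The *type* of a hidden user is the isomorphism class of its component, rooted at that user and labeled by expected degrees. The component consists of the root and at most $2d$ pieces. Each piece is an $M$-small labeled graph together with the subset of its vertices adjacent to the root. There are boundedly many kinds of pieces, so the number of types is $(2d+1)^{O(1)}=O(e^{\eta d})$. By (9), this is $o(\mathbb EN)$.

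*Exchanging two users.* Condition on $I$ and on any randomness of the attack. Let $i\ne i'$ be hidden users of the same type. Let $\tau$ be an involution that exchanges their components by a root- and label-preserving isomorphism and fixes all other users. Then $\tau I=I$, $\tau$ fixes the seeds, and $p_{\tau e}=p_e$ for every pair $e$.

Let $\mathcal A$ be the event $\tau G^a\cap G^u=I$. It fails only if some pair $e\ne\tau e$ has $e\in G^u\setminus I$ and $\tau e\in G^a\setminus I$. Given $I$, distinct pairs are independent. A pair $e\notin I$ lies in $G^a$ with probability $p_e(s_a-q)/(1-qp_e)\le p_e$, and likewise for $G^u$. By (2), uniformly,

$$\Pr(\mathcal A^c\mid I)\le\sum_{e:\,\tau e\ne e}p_e^2\le\delta_n,\qquad\text{where }\delta_n=O(\ell^2/\sqrt n).$$

The map $(G^a,G^u,\pi)\mapsto(\tau G^a,G^u,\pi\circ\tau)$ is an involution of $\mathcal A$ that leaves all observations unchanged. It also preserves probability. Indeed, the probability of $(G^a,G^u)$ is that of two empty graphs, multiplied by one factor for each edge of $I$, of $G^a\setminus I$, and of $G^u\setminus I$. Within each of these classes, the factor depends only on $p_e$. Consequently,

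$$\Pr(\sigma(i)=\pi(i)\mid I)\le\delta_n+\Pr(\sigma(i)=\pi(i')\mid I).$$

This also holds for $i'=i$. Suppose that $k$ hidden users have the type of $i$, and sum over them. The events on the right are disjoint, so $\Pr(\sigma(i)=\pi(i)\mid I)\le\delta_n+1/k$.

Given $I$, the expected number of correctly matched hidden users is thus at most $\delta_nN$ plus the number of types. This is $o(N)$ when $N\ge\mathbb EN/2$. By Markov's inequality, a.a.s. at least $N/2\ge c_1\eta\,\Phi_T(\gamma+7\eta)/4$ users of $T$ are missed. □

## VI. Seed-based and Seed-free RD Quantification

### A. θ-RD and (θ, ϵ)-RD

The two bounds combine into our main result. Here θ and ϵ may depend on $n$, and $S=\emptyset$ is the seed-free case.

**Theorem 3.** *Under the standing assumptions, suppose that $V_\theta\setminus S$ is nonempty and that its smallest expected degree $d_\theta$ tends to infinity. Let $\gamma^*$ be the real solution of*

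$$\sum_{i\in V_\theta\setminus S}e^{-\gamma^*d_i}=1+\epsilon n.$$

*(i) If $\liminf(s_as_u\rho-\gamma^*)>0$, the data has $(\theta,\epsilon)$-RD, through an attack that a.a.s. makes no false match.*

*(ii) If $\limsup(s_as_u\rho-\gamma^*)<0$, every attack a.a.s. misses more than $\epsilon n$ users of $V_\theta$.*

*Proof:* In case (i), $\gamma\ge\gamma^*+2\eta$ for a fixed $\eta>0$. By Theorem 1, the expected number of targets missed on $\mathcal G$ is at most

$$C\Phi_{V_\theta}(\gamma-\eta)\le Ce^{-\eta d_\theta}(1+\epsilon n)=o(1+\epsilon n).$$

An integer exceeding $\epsilon n$ is at least $(1+\epsilon n)/2$, so Markov's inequality proves (i).

In case (ii), $\gamma^*\ge\gamma+2\eta$ for a fixed $\eta>0$. Then $\Phi_{V_\theta}(\gamma+\eta)\ge e^{\eta d_\theta}(1+\epsilon n)$, and Theorem 2 applies. □

### B. Consequences

The standing assumptions remain in force.

**Corollary 1** (value of seeds). *If $\nu(S)\to0$, the seed-based and seed-free values of $\gamma$ differ by $o(1)$.*

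*Proof:* Adding the seeds increases $g$ by at most $\nu(S)$ and never decreases it. Apply Lemma 1 to the seed-free function. □

**Corollary 2** (a fixed fraction of targets). *Fix $\theta\in(0,1]$ and $\delta\in(0,1)$. If $s_as_ud_i\ge(1+\delta)\ln n$ for all $i\in V_\theta$, the data has θ-RD even without seeds. If $n^{1-o(1)}$ unseeded targets have $s_as_ud_i\le(1-\delta)\ln n$, every attack a.a.s. misses a target.*

*Proof:* In the first case $W\ge\theta n\ell$, so the users with $d_i\le\sqrt\ell$ have volume $o(1)$. Hence $g(x)\to1$ for every fixed $x>0$, and $\rho\to1$. For small $\eta$ we get $\Phi_{V_\theta}(\gamma-\eta)\to0$, and Theorem 1 applies. In the second case, $\gamma\le q$ gives $\Phi_{V_\theta}(\gamma+\eta)\to\infty$ for small $\eta$, and Theorem 2 applies. □

**Corollary 3** (power laws). *Fix $a\ge1$, $2<\beta\le3$, and $\delta\in(0,1)$. Let $S=\emptyset$ and*

$$d_i=\left\lfloor\min\left\{a\left(\frac n{n+1-i}\right)^{1/(\beta-1)},\frac{\sqrt n}2\right\}\right\rfloor,\qquad\theta^*=\left(\frac{a\,s_as_u\rho}{\ln n}\right)^{\beta-1}.$$

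*Then $\liminf\rho>0$. The data has θ-RD if $\theta\le(1-\delta)\theta^*$. Every attack a.a.s. misses a target if $\theta\ge(1+\delta)\theta^*$.*

*Proof:* We have $d_n^2\le W/4$. Let $\zeta=\lfloor aU^{-1/(\beta-1)}\rfloor$, with $U$ uniform on $(0,1)$. By dominated convergence, $g(x)\to\mathbb E[\zeta(1-e^{-q\zeta x})]/\mathbb E\zeta$. This limit has infinite slope at 0 because $\mathbb E\zeta^2=\infty$. Hence $\liminf\rho>0$.

By monotonicity in θ, it suffices to take $\theta=(1\pm\delta+o(1))\theta^*$. Then $d_\theta=(1+o(1))a\theta^{-1/(\beta-1)}$. The lowest $\lfloor\theta n/\ell\rfloor=n^{1-o(1)}$ targets all have degree $(1+o(1))d_\theta$. With $\epsilon=0$, this gives

$$\gamma^*=(1+o(1))\,\ell/d_\theta=(1+o(1))(1\pm\delta)^{1/(\beta-1)}\gamma.$$

Apply Theorem 3. □

## VII. Evaluation

### A. A Numerical Example

Suppose that $N=\lfloor\sqrt n\rfloor$ targets share an expected degree $d=\Theta(\ln n)$, that all other users have expected degree 4, and that $s_a=s_u=s$. Let a fraction $\alpha$ of the other users be seeds. In the limit, (1) becomes $\rho=1-(1-\alpha)e^{-4s^2\rho}$. By Theorem 3, the critical value of $d/\ln N$ is $1/(s^2\rho)$, which Table I lists.

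TABLE I. CRITICAL VALUE OF $d/\ln N$ (∞: NO CONSTANT SUFFICES).

| $s$ | $\alpha=0$ | $\alpha=0.1$ | $\alpha=0.5$ | $\alpha=1$ |
|---|---|---|---|---|
| 0.5 | ∞ | 10.2 | 5.2 | 4.0 |
| 0.6 | 5.1 | 4.3 | 3.3 | 2.8 |
| 0.75 | 2.1 | 2.0 | 1.9 | 1.8 |

The last column is the classical criterion that no target be isolated in $I$. The other columns show that this criterion is not sufficient in sparse graphs.

### B. Comparisons with State-of-the-Art Quantifications

Let $s_a=s_u=s$, and let $l_\theta$ and $h_\theta$ be the smallest and largest edge probabilities inside $V_\theta$. The hypothesis of Theorem 6 of [1] implies $s>1-l_\theta/h_\theta$. Near the threshold of Corollary 3 we have $l_\theta/h_\theta\to0$, so that hypothesis fails for every fixed $s<1$. Corollary 3 holds for every fixed $s>0$.

The quantity $f_s$ in that theorem is at most $s^2l_\theta/4$. Taking its implicit constant to be 1, its case $k=1$ therefore also requires $s^2d_\theta\ge8\ln n$. For fixed θ, Corollary 2 lowers the constant to the optimal value 1 and removes the lower bound on $s$.

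The exact recovery result of [7] requires $s^2d_i\ge(1+\delta)\ln n$ for all users, and edge probabilities at most $n^{-1/2-\Omega(1)}$. For fixed sampling probabilities, Corollary 2 imposes the degree condition only on the targets and allows edge probabilities up to $1-c$. Theorem 3 further covers the sparse regime, where $\rho$ stays below 1. There, [12] determines when a positive fraction of the users can be matched. Its $o(n)$ error allowance can include the whole critical target set of Corollary 3.

## VIII. Conclusion

For fixed sampling probabilities, integer expected degrees, edge probabilities bounded away from 1, and diverging target degrees, the exponent $s_as_u\rho$ determines the first-order threshold for both seed-based and seed-free RD.

Several questions are outside these results. We do not treat the window $\gamma-\gamma^*\to0$ or vanishing sampling probabilities, where finer results exist for complete recovery of ER graphs [4][5]. In particular, when $\rho\to0$ we show that the exponent vanishes, but we do not find the degree that then suffices. Finally, we do not know whether a polynomial-time attack attains the exponent for every degree sequence.
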